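# The exact limit of classification from centroids when there are many influential features and arbitrary correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Jin and Miller showed that features can be ranked one at a time under very weak conditions on their dependence, and they used the ranking to build centroid classifiers. We determine how far classification from the two class centroids can go when the correlations are unrestricted. The noise is Gaussian with an unknown correlation matrix, and the dimension is a power of the sample size $n$. The influential features are placed independently at random, outnumber the observations by a power of $n$, and share a shift of order $(n^{-1}\log n)^{1/2}$. Their frequency and shift are known. We find the exact boundary in signal strength. Below it, no rule that uses only the centroids improves asymptotically on guessing in the worst case. Above it, a linear rule with weights of alternating sign is consistent uniformly over all correlation matrices. Throughout this range of sparsity, the boundary lies strictly above the one for independent features.

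*Keywords:* centroid classifier; classification boundary; dependence; Gaussian level sets; minimax lower bound; ranking.

## 1. Introduction

### 1.1. Motivation and summary

Hall, Jin and Miller [9] consider two populations that differ slightly in a great many features. They rank the features by marginal likelihood, retain an initial segment of the list, and pass it to a classifier. In their largest examples this is the centroid classifier. Their expansion of the ranking criterion needs no assumption on the dependence among features, and they argue that it can be better to ignore correlations than to estimate them.

Their theory concerns the ranking and its truncation. We ask whether the same robustness is available for classification. Call a classifier a *centroid rule* if it uses the training data only through the labels and the two vectors of class means. It may rank, threshold, shrink or reweight those means in any way, and it may be nonlinear in the new observation. How strong must the signals be for some centroid rule to succeed whatever the correlations?

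We answer this question in a Gaussian version of the model of [9], with the signal size of its Theorem 4 and a Bernoulli form of the random placement in its Section 3.3. Signal strength is measured by a parameter $r$. Theorems 1 and 2 show that the critical value for centroid rules is an explicit number $r_{\rm cen}$.

Theorem 3 shows that $r_{\rm cen}$ always exceeds the critical value $r_{\rm ind}$ for independent features. It is positive even when the influential features are so numerous that $r_{\rm ind}=0$. Between the two values, the examples that defeat every centroid rule can be classified consistently from the full sample (Theorem 4). The loss there is caused by reducing the data to centroids.

### 1.2. Example

Suppose that all features have exactly the same noise. The influential features are then easy to identify. Nevertheless, the ordinary centroid classifier fails. For a selected set $S$, it uses the sign of
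$$\sum_{j\in S}(\bar X^{(1)}_j-\bar X^{(0)}_j)\{X_{0j}-\tfrac12(\bar X^{(1)}_j+\bar X^{(0)}_j)\},$$
where $\bar X^{(0)},\bar X^{(1)}$ are the centroids and $X_0$ is the new observation.

With probability $1/2$, the noise in the first factors is positive, and then all those factors are positive. The second factors all equal the common noise in $X_0$, up to $o_p(1)$. The error rate is therefore at least $1/4-o(1)$, for every $r$ and every choice of $S$.

The remedy here is to give the uninfluential features a small negative weight, so that the common noise cancels. The rule in Section 2 extends this device to all correlation matrices, but some loss is unavoidable. For instance, with $n^2$ features, of which about $n^{5/4}$ are influential,
$$r_{\rm ind}=\tfrac18,\qquad r_{\rm cen}=\tfrac1{24}(3+\sqrt{84})\approx0.507.$$
For a given dimension and shift, $r$ is proportional to $n$. In this case centroid rules need about four times as many observations as they would for independent features.

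### 1.3. Comments on the literature

The boundary for independent features is due to Donoho and Jin [5], Jin [12], and Ingster, Pouet and Tsybakov [11]. Moryoussef and Kipnis [14] treat several classes. Fan, Jin and Yao [7] obtain the boundary for sparse precision matrices, and show in that setting that marginal thresholding can be suboptimal. Bickel and Levina [2] and Hall and Pham [10] justify independence rules and centroid classifiers under restrictions on dependence. We know of no earlier determination of the boundary for all centroid rules with unrestricted correlations.

Efron [6] emphasised that correlation distorts the histogram of marginal scores. Its effect on sparse detection is studied by Hall and Jin [8] and Kotekal and Gao [13]. Our Theorem 5 limits the possible distortions, and is related to work of Chatterjee, Dembo and Ding [4] on Gaussian level sets.

We borrow two further ideas. The alternating weights are a form of the series that inverts a two-component location mixture, as in Bordes, Mottelet and Vandekerkhove [3]. The lower bound uses local polynomial reproduction from scattered points; see Wendland [15].

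## 2. Methodology

### 2.1. Data and model

Let the labels $I_0,\ldots,I_n$ be independent Bernoulli$(\pi)$ variables, where $0<\pi<1$ is fixed. We observe $p$-vectors
$$X_i=I_i\,\mu J+Z_i,\qquad 0\le i\le n,\tag{2.1}$$
together with $I_1,\ldots,I_n$, and wish to predict $I_0$. The $Z_i$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ has unit diagonal, is otherwise unknown, and may be singular. The components of $J$ are independent Bernoulli$(\varepsilon)$ variables. The labels, the noise and $J$ are mutually independent.

For fixed $\gamma\in(0,1/2)$, $\beta$ and $r>0$, put
$$n=p^{2\gamma+o(1)},\quad \alpha=1-2\gamma,\quad \varepsilon=p^{-\beta},\quad L=(2\log p)^{1/2},\quad \mu=L\Big(\frac r{\pi n}\Big)^{1/2}.\tag{2.2}$$
Throughout we assume that $0<\beta<\alpha$. This says that $p\varepsilon$ exceeds $n$ by a power of $n$. Note that $\mu=p^{-\gamma+o(1)}$.

Classifiers may use $\varepsilon$ and $\mu$. We write $\mathrm{err}(\hat I,\Sigma)=P(\hat I\ne I_0)$, where the probability includes the randomness of $J$.

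Let $n_b$ and $\bar X^{(b)}$ be the size and mean of training class $b$. A centroid rule is a possibly randomised function of $I_1,\ldots,I_n$, $\bar X^{(0)}$, $\bar X^{(1)}$ and $X_0$. We ignore the negligible event that a class is empty.

### 2.2. Algorithm

Put $\tau=n_1^{1/2}\mu$, $\omega=\varepsilon/(1-\varepsilon)$ and $K=\lceil\log p\rceil$.

(1) *Scores.* For $u\in\{1/K,2/K,\ldots,1\}$, form
$$Y^u=u\,n_1^{1/2}\bar X^{(1)}+(1-u^2)^{1/2}n_0^{1/2}\bar X^{(0)}.$$
Given the labels, $Y^u=W^u+u\tau J$, where $W^u\sim N(0,\Sigma)$.

(2) *Weights.* For $t\in\{0,\ldots,K\}$ and each integer $i\ge0$, let band $i$ be the interval $(t-iu\tau,\;t-(i-1)u\tau]$. On band $i$ define
$$w=(-\omega)^i,\qquad w^*=-i(-\omega)^i.$$
Set both functions to zero above $t+u\tau$.

(3) *Tuning.* For each pair $(u,t)$, compute
$$\hat\Delta=\sum_jw^*(Y_j^u),\qquad \hat f=\sum_jw(Y_j^u),\qquad \hat\sigma^2=1+\sum_jw(Y_j^u)^2.$$
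Choose a pair that maximises $\hat R=|\hat\Delta|/(|\hat f|+\hat\sigma)$.

(4) *Classification.* For that pair put $T=\sum_jw(Y_j^u)X_{0j}$. Predict 1 if $|T-\mu\hat\Delta|<|T|$, and 0 otherwise.

### 2.3. Discussion

The weights satisfy, for every real $x$,
$$\begin{aligned}(1-\varepsilon)w(x)+\varepsilon w(x+u\tau)&=(1-\varepsilon)1\{x\in\text{band }0\},\\ (1-\varepsilon)w^*(x)+\varepsilon w^*(x+u\tau)&=\varepsilon w(x+u\tau).\end{aligned}\tag{2.3}$$
Thus a feature whose training noise is outside band 0 has mean weight zero, where the mean is over $J$ alone. This is why the correlations need not be known. Varying $u$ prevents the alternating signs from also cancelling the signal.

The algorithm takes $O(np+p\log^2p)$ arithmetic operations. It needs the exact values of $\varepsilon$ and $\mu$, and we do not claim that they can be estimated without loss. Its purpose is to show that our lower bound cannot be improved.

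## 3. Properties of centroid rules

### 3.1. Main result on classification

For $y\ge0$ and integers $s\ge0$, put
$$D_s(y)=(y+s\sqrt r)^2-y^2-s\beta.$$
With $k$ and $s$ ranging over integers, define
$$M(r)=\max_{k\ge1}\big[\min\{\gamma,(k+1)\beta-\alpha\}-D_k(0)\big],\tag{3.1}$$
$$H(r)=\inf_{y\ge0}\ \max_{s\ge0:\,D_s(y)\le\gamma}\big\{y^2+(s+1)\beta-D_s(y)\big\}.\tag{3.2}$$
As $r$ increases, $M$ decreases strictly from $\infty$ to $-\infty$, while $H$ is nonincreasing, finite and at least $\beta$. Hence
$$r_{\rm cen}=\sup\{r>0:M(r)+H(r)\ge\alpha\}\tag{3.3}$$
is positive and finite. The sum $M+H$ exceeds $\alpha$ for $r<r_{\rm cen}$, and is less than $\alpha$ for $r>r_{\rm cen}$.

Let $\mathcal B_\rho$ be the class of matrices obtained by partitioning the features into blocks, with correlation $\rho$ within blocks and zero between blocks.

**Theorem 1.** *Assume (2.1) and (2.2), and let $r<r_{\rm cen}$. Fix any $\rho\in[1/2,1)$ with $r<\rho\,r_{\rm cen}$. Then*
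$$\inf_{\hat I}\ \sup_{\Sigma\in\mathcal B_\rho}\mathrm{err}(\hat I,\Sigma)\to\min(\pi,1-\pi),$$
*where the infimum is over centroid rules. The same holds if the centroids are replaced by any fixed number of linear combinations of the training vectors, with scalar coefficients depending only on the training labels.*

**Theorem 2.** *Assume (2.1) and (2.2), and let $r>r_{\rm cen}$. The rule in Section 2.2, which uses $\varepsilon$ and $\mu$, satisfies*
$$\sup_\Sigma\mathrm{err}(\hat I,\Sigma)\to0,$$
*where the supremum is over all correlation matrices.*

We make no claim at $r=r_{\rm cen}$. Theorem 1 does not cover methods that use all the individual training vectors, such as support vector machines. It covers ranking by differences of class means, which is the leading term of the criterion in [9], but not the exact logistic likelihood.

The failure in Theorem 1 occurs even though the ranking is good. If features are ordered by $\bar X^{(1)}$, then for every $\Sigma$ an influential feature falls below a given uninfluential one with probability at most $\Phi(-\tau/2)$, conditionally on the labels. Here $\Phi$ is the standard normal distribution function. So the expected proportion of misrankings, in the sense of [9], tends to zero for every $r>0$.

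### 3.2. Comparison with independent features

When $\Sigma$ is the identity, the boundary [5, 11, 12] is
$$r_{\rm ind}=\begin{cases}0,&\beta\le\alpha/2,\\ \beta-\alpha/2,&\alpha/2<\beta\le3\alpha/4,\\ (\sqrt\alpha-\sqrt{\alpha-\beta})^2,&3\alpha/4<\beta<\alpha.\end{cases}$$

**Theorem 3.** *For all $0<\beta<\alpha$,*
$$r_{\rm ind}\le(\sqrt\alpha-\sqrt{\alpha-\beta})^2<r_{\rm cen}\le\min\Big(\beta+\gamma,\ \frac{\beta^2}{\alpha-\beta}\Big).\tag{3.4}$$
*If also $\beta\ge(1-\gamma)/2$, then*
$$r_{\rm cen}=\tfrac13\big[x+\{x^2+3(\beta+\gamma)^2\}^{1/2}\big],\qquad x=3\beta+\gamma-2\alpha.\tag{3.5}$$

The next result is an elementary reduction to the independent case. It shows that the examples in Theorem 1 are not intrinsically harder than that case.

**Theorem 4.** *Assume (2.1) and (2.2), let $r>r_{\rm ind}$, and fix $\rho\in[1/2,1)$. There is a classifier, using $\varepsilon,\mu,\rho$ and the full training sample, whose error tends to zero uniformly over $\mathcal B_\rho$.*

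### 3.3. Effects of dependence on the histogram of scores

Call $\varphi:[0,\infty)\to[0,\infty)$ a *profile* if $\varphi(0)=0$ and
$$m(y)=\varphi(y)-y^2$$
is nondecreasing. Profiles may have jumps, including one at zero. We extend each profile by zero to negative arguments. Independent noise corresponds to $m\equiv0$.

**Theorem 5.** *Let $W\sim N(0,\Sigma)$, for any sequence of correlation matrices with $p\to\infty$, and put $N(t)=\#\{j:W_j>t\}$. There are a subsequence and a nonrandom profile $\varphi$ such that, whenever $t/L\to y$ and $y\ne0$ is a continuity point of $\varphi$,*
$$N(t)\le p^{1-\varphi(y)+o_p(1)},$$
*with equality if $\varphi(y)<1$.*

Thus, on this scale, dependence can make the tail of the histogram fall faster than the normal tail, but it cannot make it fall more slowly over any interval.

## 4. Profiles that conceal the signal

### 4.1. A variational problem

Say that a profile *conceals* $(a,\alpha)$ if, for every $y\ge0$, there is an integer $s\ge0$ such that
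$$\varphi(y+la)\le\varphi(y)+l\beta+\gamma\qquad(0\le l\le s),\tag{4.1}$$
$$2\varphi(y)-\varphi(y+sa)+(2s+1)\beta\ge\alpha.\tag{4.2}$$

These conditions have the following interpretation, with $a=\sqrt r$. Changing $I_0$ slightly moves the influential features whose training noise is near $yL$. The change can be offset by altering the noise histogram near $(y+a)L$. A fraction $\varepsilon$ of the altered features are themselves influential, so a further correction is needed near $(y+2a)L$, and so on. Condition (4.1) says that there are enough features to make $s$ corrections. Condition (4.2) says that what remains is hidden by sampling error.

**Lemma 1.** *Let $a,\gamma>0$ and $\alpha>\beta>0$ be arbitrary, and put $r=a^2$. Some profile conceals $(a,\alpha)$ if and only if $M+H\ge\alpha$. This inequality also implies $M\ge0$.*

*Proof.* Write $M_k$ for the bracket in (3.1), and $h(y)$ for the inner maximum in (3.2).

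*Necessity.* Put $\psi_i=\varphi(ia)-i\beta$. Let $k_0\ge1$ be the least integer with $(k_0+1)\beta\ge\alpha$, and let $i$ minimise $\psi_i$ over $0\le i<k_0$. Then $\psi_i\le0$. Concealment at $y=ia$ gives $k=i+s$ with
$$\psi_k\le\psi_i+\gamma,\qquad 2\psi_i-\psi_k+(k+1)\beta\ge\alpha.$$
If $k<k_0$, the left side of the second inequality is at most $\psi_i+(k+1)\beta<\alpha$. Hence $k\ge k_0$. The two inequalities also give
$$m(ka)=\psi_k-D_k(0)\le M_k\le M.$$

Let $y\le ka$, and take $s$ from (4.1) and (4.2). Since $m$ is nondecreasing,
$$D_s(y)\le\varphi(y+sa)-\varphi(y)-s\beta\le\gamma.$$
Then (4.2) gives $\alpha\le m(y)+h(y)\le M+h(y)$. For $y>ka$, the choice $s=0$ gives
$$M+h(y)\ge M_k+k^2r+\beta\ge(k+1)\beta\ge\alpha.$$
Therefore $M+H\ge\alpha$.

*Sufficiency.* Suppose $M+H\ge\alpha$. If $M<0$, then $h(0)>\alpha$, so $h(0)$ is attained at some $s\ge1$. For that $s$,
$$M_s=\min\{\gamma-D_s(0),\,h(0)-\alpha\}\ge0,$$
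a contradiction. Thus $M\ge0$.

Let $k$ attain $M$. The sequence $q_i=\gamma+i\beta-i^2r$ is concave, and $q_k\ge M$. Let $i_0$ be the least $i\ge1$ with $q_i\ge M$. Put $m(0)=0$, and let $m$ take on $((i-1)a,ia]$ the value
$$m_i=\begin{cases}q_i,&1\le i<i_0,\\ M,&i\ge i_0.\end{cases}$$
By concavity, $m$ is nondecreasing and $m_i\le q_i$ for $1\le i\le k$. We check concealment in three cases.

If $y=0$, take $s=k$. Then (4.1) says $m_l\le q_l$, and (4.2) follows from $m_k=M_k$.

If $y>(i_0-1)a$, then $m=M$ on $[y,\infty)$. Take $s$ attaining $h(y)$. Convexity of $l\mapsto D_l(y)$ gives (4.1), and $M+h(y)\ge\alpha$ gives (4.2).

If $y\in((i-1)a,ia]$ with $1\le i<i_0$, then
$$\varphi(y+a)-\varphi(y)\le(2i+1)r+q_{i+1}-q_i=\beta.$$
Consequently, if $s$ works for $y+a$, then $s+1$ works for $y$. Downward induction on $i$ completes the proof. ∎

### 4.2. Proof of Theorem 3

Put $y_0=\sqrt{\alpha-\beta}$ and $\bar r=(\sqrt\alpha-y_0)^2$. The first inequality in (3.4) follows from
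$$\bar r-(\beta-\alpha/2)=2(y_0-\sqrt\alpha/2)^2.$$

Take $r=a^2=\bar r$. Then $D_1(y_0)=0$, and $D_1(y)<0$ for $y<y_0$. Given $y$, let $s$ be the least nonnegative integer with $y+sa\ge y_0$. We have $D_s(y)\le0$, strictly if $y<y_0$, and
$$y^2+(s+1)\beta-D_s(y)=(y+sa)^2+\beta-2D_s(y)\ge\alpha.$$
Thus $H\ge\alpha$. At $y=0$ the inequalities are strict, and they give $M>0$.

These values of $s$ are bounded and vanish for $y\ge y_0$. Since $\gamma>0$, they remain feasible when $r$ increases slightly, and the objective changes by a uniformly small amount. Hence $M+H>\alpha$ for some $r>\bar r$, which proves the strict inequality in (3.4).

For $r<r_{\rm cen}$, Lemma 1 gives $M_k\ge0$ for some $k\ge1$. So $k^2r\le k\beta+\gamma$ and $\alpha-\beta\le2k\beta-k^2r\le\beta^2/r$. These give the upper bound.

Finally, suppose $2\beta\ge1-\gamma$, that is, $2\beta-\gamma\ge\alpha$. Put $b=\beta+\gamma$ and let $b/3\le r\le b$. Then $M=b-r$. Put $y_1=(b-r)/(2\sqrt r)$. For $y\le y_1$, the choice $s=1$ gives $h(y)\ge2\beta-\gamma\ge\alpha$. For $y>y_1$, only $s=0$ is feasible. Therefore $M+H\ge\alpha$ if and only if
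$$b-r+\frac{(b-r)^2}{4r}+\beta\ge\alpha.$$
This holds at $r=b/3$ and fails at $r=b$. Solving for equality gives (3.5). ∎

## 5. Technical arguments

Below, $C$ denotes constants that do not depend on $n$.

### 5.1. Proof of Theorem 5

Let $A_k(x)$ be the average of the $k$ largest coordinates of $x$, and put $a_k=EA_k(W)$. The variable $A_k(W)$ is a maximum of centred normal variables with variance at most 1. Gaussian concentration therefore gives $P(|A_k(W)-a_k|>z)\le2e^{-z^2/2}$. With probability tending to one, we have $\max_j|W_j|\le2L$ and
$$|A_k(\pm W)-a_k|\le L^{1/2}\quad\text{for all powers of two }k\le p.\tag{5.1}$$

Let $\mathcal K$ be the set of $x$ satisfying $A_k(\pm x)\le a_k+L^{1/2}$ for those $k$. It is symmetric and convex. Anderson's theorem [1] states that, for such a set and a centred Gaussian vector $G$, the probability $P(G+zv\in\mathcal K)$ is nonincreasing in $z\ge0$. Hence $P(W\in\mathcal K\mid W_j=z)$ is nonincreasing in $z\ge0$.

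Now put
$$\bar N(t)=E\{N(t);\,W\in\mathcal K\}=\int_t^\infty\sum_jP(W\in\mathcal K\mid W_j=z)\,d\Phi(z).$$
The ratio $\bar N(t)/\{p\Phi(-t)\}$ is at most 1 and is nonincreasing for $t\ge0$. The functions
$$y\mapsto\min\Big[2,\ -\log_p\frac{\bar N(yL)}{p\Phi(-yL)}\Big]$$
are thus nondecreasing, with values in $[0,2]$. By Helly's theorem they converge pointwise along a subsequence. Let $m$ be the limit, with $m(0)$ reset to 0, and let $\varphi(y)=y^2+m(y)$.

For $y>0$ we have $\bar N(yL)\le p^{1-\varphi(y)+o(1)}$, with equality if $\varphi(y)<1$. Markov's inequality, monotonicity of $N$ and continuity at $y$ give the upper bound.

For the lower bound, take $0<y<y'<y''$ with $\varphi(y'')<1$. Let $k$ be the largest power of two not exceeding $\bar N(y''L)$. Some point of $\mathcal K$ has at least $k$ coordinates above $y''L$, so $a_k\ge y''L-L^{1/2}$. By (5.1), with probability tending to one,
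$$y''L-2L^{1/2}\le A_k(W)\le y'L+2L\,N(y'L)/k.$$
Thus $N(y'L)\ge k(y''-y')/3=p^{1-\varphi(y'')+o(1)}$. Let $y''\downarrow y$.

For $y<0$, Markov's inequality gives $N(t)=p\{1-o_p(1)\}$. ∎

### 5.2. Proof of Theorem 2

It suffices to show that every sequence of correlation matrices has a subsequence along which the error tends to zero. Take the subsequence and profile from Theorem 5. We condition on the labels, and may assume that $\tau/L\to\sqrt r$.

*Step 1: one good pair $(u,t)$ suffices.* Let $f_i$ be the number of coordinates of $W^u$ in band $i$. By (2.3), the means of $\hat f$ and $\hat\Delta$ given the noise are $(1-\varepsilon)f_0$ and
$$\Delta=-(1-\varepsilon)\sum_{i\ge1}(-\omega)^if_i.\tag{5.2}$$
The conditional mean of $\hat\sigma^2$ is a quantity $\sigma^2$ satisfying
$$\sigma^2\le1+f_0+2\sum_{i\ge1}\omega^{2i-1}f_i.\tag{5.3}$$

With probability tending to one, all the $|W_j^u|$ and $|Z_{0j}|$ are at most $2L$. Every occupied band then has index at most $CK^2$. Given the noise, our statistics are sums of independent functions of the $J_j$. The variances of $\hat f,\hat\Delta,\hat\sigma^2$ and $T$ are at most $CK^4\sigma^2$, and the mean of $T$ is within $2Lf_0$ of $I_0\mu\Delta$.

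Put $B=K^4$. There are $O(K^2)$ pairs $(u,t)$. By Chebyshev's inequality, with probability tending to one all of them satisfy
$$|\hat\Delta-\Delta|\le B\sigma,\qquad |\hat f-(1-\varepsilon)f_0|\le B\sigma,$$
$$\sigma/B\le\hat\sigma\le B\sigma,\qquad |T-I_0\mu\Delta|\le B(f_0+\sigma).$$
For the lower bound on $\hat\sigma$ when $\sigma\le B$, we used $\hat\sigma\ge1$.

These inequalities imply $|T-I_0\mu\hat\Delta|\le4B^3(|\hat f|+\hat\sigma)$. The rule is therefore correct whenever the chosen pair has $\mu\hat R>8B^3$. Since $\hat R$ is maximised, it is enough to find one pair and a constant $\zeta>0$ such that, with probability tending to one,
$$\mu|\Delta|\ge p^\zeta(f_0+\sigma).\tag{5.4}$$

*Step 2: choosing the bands.* Fix $a_1$ with $r_{\rm cen}<a_1^2<r$. By Lemma 1, $\varphi$ does not conceal $(a_1,\alpha)$. Let $y_1$ be a point where concealment fails, and let $l\ge1$ be the first integer that violates the inequality in (4.1) there. It exists because $\varphi(y)\ge y^2$ for $y\ge0$. At $(y,a)=(y_1,a_1)$ we then have
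$$\begin{aligned}&\varphi(y+la)>\varphi(y)+l\beta+\gamma,\\ &2\varphi(y)-\varphi(y+sa)+(2s+1)\beta<\alpha\qquad(0\le s<l).\end{aligned}\tag{5.5}$$
By monotonicity, (5.5) holds throughout the nonempty open set
$$\{(y,a):\ y<y_1,\ \ a_1<a<\sqrt r,\ \ y+a>y_1+a_1\}.$$

Choose $(y,a)$ in this set so that the points $y+sa$, $s\in\mathbb Z$, are nonzero continuity points of $\varphi$, and the numbers
$$\psi_s=\varphi(y+sa)-s\beta$$
are distinct. Almost every pair has these properties. Indeed, $\varphi$ has countably many discontinuities and is strictly increasing where it is positive. So, for $s<s'$, the equation $\psi_s=\psi_{s'}$ allows at most one value of $y+s'a$ for each value of $y+sa$.

Let $k$ minimise $\psi_s$ over all integers $s<l$. The minimum exists because $\psi_s\to\infty$ as $s\to-\infty$. Then
$$\psi_l>\psi_k+\gamma,\qquad 2\psi_k-\psi_s+(s+1)\beta<\alpha\quad(s<l).\tag{5.6}$$
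The first inequality, and the second for $s\ge0$, follow from (5.5) and $\psi_k\le\psi_0$. For $s<0$, the left side of the second is at most $\psi_0<\alpha$.

Replace $l$ by the least integer above $k$ for which $\psi_l>\psi_k+\gamma$. This preserves (5.6). Taking $s=l-1$ in (5.6) now gives
$$\psi_k+l\beta<1-\gamma.\tag{5.7}$$

*Step 3: verifying (5.4).* By (5.6), $\varphi(y+la)>0$, so $y+la>0$. Choose grid points with $u\tau/L\to a$ and $t/L\to y+la$. Band $l-s$ then has left endpoint $\{y+sa+o(1)\}L$. Only boundedly many bands meet $[-2L,2L]$, and Theorem 5 gives
$$f_{l-s}\le p^{1-\psi_s-s\beta+o_p(1)}.\tag{5.8}$$

Equality holds for $s=k$. To see this, note that (5.6) with $s=k$ gives $\varphi(y+ka)<1$. Also $\psi_{k+1}>\psi_k$, so the number of coordinates above that band is smaller by a power of $p$.

The term $i=l-k$ therefore dominates (5.2), and
$$\mu|\Delta|=p^{1-\gamma-l\beta-\psi_k+o_p(1)}.$$
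This exceeds 1 by a power of $p$, by (5.7). It exceeds $f_0$ by a power of $p$, by (5.6) and (5.8). Finally, for each $s<l$,
$$\frac{\omega^{2(l-s)-1}f_{l-s}}{\mu^2\Delta^2}\le p^{2\psi_k-\psi_s+(s+1)\beta-\alpha+o_p(1)},$$
and the limiting exponent is negative by (5.6). Together with (5.3), these bounds prove (5.4). ∎

### 5.3. Proof of Theorem 1

We construct a prior on $\mathcal B_\rho$ under which the laws of the available data, given $I_0=0$ and given $I_0=1$, have total variation distance tending to zero. Every rule then has average error at least $\min(\pi,1-\pi)-o(1)$. A constant rule attains $\min(\pi,1-\pi)$.

*Step 1: constants.* Choose $a$ and $\delta>0$ with
$$(r/\rho)^{1/2}<a-2\delta,\qquad a^2<r_{\rm cen}.$$
Then $M(a^2)+H(a^2)>\alpha$. Replacing $\alpha$ by $\alpha+\kappa$ in (3.1), with $\gamma$ fixed, lowers $M$ by at most $\kappa$. So Lemma 1 provides a profile $\varphi$ that conceals $(a,\alpha+\kappa)$, for some $0<\kappa\le\min(\delta^2,1-\alpha)$.

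Choose $\eta>0$ with $3\eta\le\delta$ and $\eta^2<\min(\kappa/5,\gamma)$, and put $y_i=i\eta$. For $y_i\le1$, let $s_i$ be an integer supplied by concealment at $y_i$. For $y_i>1$ we may, and do, take $s_i=0$. Fix $\ell^*$ with $y_{\ell^*}\ge1+a\max_is_i$.

*Step 2: the prior.* For $0\le\ell\le\ell^*$, create a *layer* of $\lceil p^{y_\ell^2+\eta^2}\rceil$ blocks. Give each block $c$ in layer $\ell$ the weight
$$\lambda_c=\theta_cU_c,\qquad \theta_c=p^{-\varphi(y_\ell)},$$
where the $U_c$ are independent and uniform on $[1,2]$. The total weight $\Lambda$ lies between 1 and $Cp^{\eta^2}$. Assign the features independently to blocks, with probabilities $\lambda_c/\Lambda$. Some blocks may be empty. This defines a random $\Sigma\in\mathcal B_\rho$.

Condition on the training labels. After orthonormalising the coefficient vectors, and adding further ones if necessary, we may suppose that the rule sees $X_0$ and $d-1$ orthonormal combinations of the training vectors. Here $d$ is fixed.

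Divide these data by $\sqrt\rho$. Given $I_0=b$, the $d$ numbers for feature $j$ can be written as
$$\xi_{c(j)}+e_j+J_jv_b.$$
Here $c(j)$ is the block containing $j$. The *nodes* $\xi_c$ are independent standard normal $d$-vectors. The $e_j$ are independent centred normal vectors with density $g$ and covariance $(1-\rho)/\rho$ times the identity. Except on a set of labels of vanishing probability,
$$|v_b|\le(a-2\delta)L,\qquad |v_1-v_0|\le2\mu.$$

Let $S_b$ translate a measure by $v_b$, and let $\delta_x$ be unit mass at $x$. Given $(\xi,\lambda)$, the $p$ feature vectors are independent, with density $G_b(\lambda)/\Lambda$, where
$$G_b(\lambda)=(1-\varepsilon)\,g*(1+\omega S_b)\sum_c\lambda_c\delta_{\xi_c}.$$

*Step 3: typical nodes.* Give a node $\xi_c$ in layer $\ell$ the *index* $i=\min\{\ell,\lfloor|\xi_c|/(\eta L)\rfloor\}$. Put $\varrho=p^{-\eta^2/(2d)}$, and note that $\mu=o(\varrho)$. The following statements hold with probability tending to one.

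(a) Each node of index $i$ has norm at most $(y_i+2\eta)L$.

(b) The sum $\Theta_i$ of the $\theta_c$ over nodes of index $i$ is at most $p^{-\varphi(y_i)+2\eta^2}$.

(c) Each ball of radius $\varrho$, whose centre has norm at most $y_\ell L+1$, contains a node of layer $\ell$.

For (a), use $P(|\xi_c|\ge yL)=p^{-y^2+o(1)}$ and a union bound in each layer. For (b), monotonicity of $m$ gives
$$E\Theta_i\le\sum_{\ell\ge i}p^{\eta^2-m(y_\ell)-y_i^2+o(1)}\le p^{\eta^2-\varphi(y_i)+o(1)},$$
and Markov's inequality applies. For (c), each such ball, with its radius halved, has expected count at least $p^{\eta^2/2-o(1)}$. It is empty with probability at most $\exp(-p^{\eta^2/2-o(1)})$. Take a union bound over a $\varrho/2$-net of polynomial size.

From now on, fix nodes satisfying (a)–(c).

*Step 4: correcting the weights.* For a node $c$ of index $i$, put $s=s_i$ and
$$\nu_{c,l}=S_1^{\,l-1}(S_0-S_1)\delta_{\xi_c},\qquad \chi_c=-\sum_{l=1}^s(-\omega)^l\nu_{c,l}.$$
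Telescoping gives
$$(1+\omega S_1)(\delta_{\xi_c}+\chi_c)-(1+\omega S_0)\delta_{\xi_c}=(-\omega)^{s+1}\nu_{c,s+1}.\tag{5.9}$$
We next approximate $\chi_c$ by a measure supported on existing nodes.

For $1\le l\le s$, we have $\nu_{c,l}=\delta_{x'}-\delta_x$, where $x=\xi_c+lv_1$ and $|x'-x|\le2\mu$. Let $y_\ell$ be the largest grid point not exceeding $y_i+la-\delta$. By (a) and $3\eta\le\delta$, we have $|x|\le y_\ell L$. Since $m$ is nondecreasing, $\varphi(y_\ell)\le\varphi(y_i+la)-\delta^2$. Hence every node $c'$ of layer $\ell$ satisfies
$$\theta_{c'}\ge p^{-\varphi(y_i+la)+\kappa}.\tag{5.10}$$

Let $q$ be a fixed integer, to be chosen in Step 6. Take a finite set in the unit ball on which interpolation by polynomials of degree at most $q$ has a unique solution. All sufficiently small perturbations of this set have the same property, and their Lagrange polynomials have uniformly bounded gradients on the unit ball.

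Rescale the set by a large constant multiple of $\varrho$ and centre it at $x$. By (c), we can perturb it to a set of nodes of layer $\ell$. The resulting Lagrange polynomials $P_{c'}$ satisfy $|P_{c'}(x')-P_{c'}(x)|\le C\mu/\varrho$. Define
$$\tilde\nu_{c,l}=\sum_{c'}\{P_{c'}(x')-P_{c'}(x)\}\delta_{\xi_{c'}}.$$
This measure is supported within $C\varrho$ of $x$ and has total variation at most $C\mu/\varrho$. It agrees with $\nu_{c,l}$ on polynomials of degree at most $q$. In particular, its total mass is zero.

Define $\tilde\chi_c$ by replacing $\nu$ with $\tilde\nu$ in $\chi_c$, and define new weights by
$$\sum_c\lambda_c'\delta_{\xi_c}=\sum_c\lambda_c(\delta_{\xi_c}+\tilde\chi_c).$$
The map $\lambda\mapsto\lambda'$ is linear and preserves $\Lambda$.

*Step 5: the new weights have almost the same law.* Put $U'_c=\lambda'_c/\theta_c$, and write $U'=(\mathrm{Id}+A)U$. By (b), (5.10) and (4.1),
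$$\epsilon_n:=\sum_{c,c'}|A_{c'c}|\le C\sum_i\sum_{l=1}^{s_i}\Theta_i\,\omega^l\,\frac\mu\varrho\,p^{\varphi(y_i+la)-\kappa}\le p^{3\eta^2-\kappa+o(1)}\to0.$$

Coordinate $c'$ moves by at most $2\sum_c|A_{c'c}|$. Thus $U'$ leaves the cube supporting $U$ with probability at most $4\epsilon_n$. Also $|\mathrm{tr}A^k|\le\epsilon_n^k$, so $\det(\mathrm{Id}+A)=1+O(\epsilon_n)$. Since $U'$ is uniform on the image of the cube, the laws of $U$ and $U'$ differ by $O(\epsilon_n)$ in total variation.

*Step 6: the two densities are close.* For any $\lambda$ in the support of the prior, write $\|F\|^2=\int F^2/G_0(\lambda)$. We claim that, uniformly in $\lambda$,
$$p\,\|G_1(\lambda')-G_0(\lambda)\|^2\to0.\tag{5.11}$$
By (5.9), the difference inside the norm is
$$(1-\varepsilon)\sum_c\lambda_c\,g*\big\{(-\omega)^{s+1}\nu_{c,s+1}+(1+\omega S_1)(\tilde\chi_c-\chi_c)\big\},\tag{5.12}$$
where $s$ depends on the index of $c$.

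We use two facts. First, for each node $c'$ and large $n$,
$$G_0(\lambda)\ge\varepsilon\theta_{c'}\,g(\cdot-z)\qquad\text{for }z=\xi_{c'}\text{ and for }z=\xi_{c'}+v_0.\tag{5.13}$$
Secondly, for a finitely supported signed measure $\nu$,
$$\int\frac{(g*\nu)^2}{g(\cdot-z)}=\iint\exp\Big\{\frac\rho{1-\rho}\langle x-z,x'-z\rangle\Big\}\,d\nu(x)\,d\nu(x').\tag{5.14}$$

If $\nu$ is a difference of two unit masses, at most $2\mu$ apart and within distance 1 of $z$, then (5.14) is at most $C\mu^2$. Suppose instead that $\nu$ has bounded total variation, is supported within $C\varrho$ of $z$, and annihilates polynomials of degree at most $q$. Then expanding the exponential bounds (5.14) by $C\varrho^{2q+2}$.

We split (5.12) into three parts.

*Interpolation errors.* By (5.13), (5.14) and the triangle inequality, the terms containing $\tilde\chi_c-\chi_c$ have total norm at most $Cp^{C_1}\varrho^{q+1}$. The exponent $C_1$ does not depend on $q$. Choose $q$ so that this bound is $o(p^{-1/2})$.

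*Remainders with $s=s_i\ge1$.* The measure $\nu_{c,s+1}$ is supported within $C\varrho$ of $\xi_{c'}+v_0$, where $c'$ is any node used in $\tilde\nu_{c,s}$. By (5.10), the terms of index $i$ have total norm at most
$$C\,\Theta_i\,\varepsilon^{s+1/2}\mu\,p^{\varphi(y_i+sa)/2}.$$
After squaring and multiplying by $p$, this is at most
$$p^{\alpha-2\varphi(y_i)+\varphi(y_i+sa)-(2s+1)\beta+4\eta^2+o(1)}\le p^{4\eta^2-\kappa+o(1)}\to0,$$
by (4.2) at level $\alpha+\kappa$.

*Remainders with $s_i=0$.* Put $g_c=g(\cdot-\xi_c-v_0)$, so that $G_0(\lambda)\ge\varepsilon\sum_c\lambda_cg_c$. With sums taken over nodes of index $i$, the Cauchy–Schwarz inequality gives
$$\Big\|\varepsilon\sum_c\lambda_c\,g*\nu_{c,1}\Big\|^2\le\varepsilon\sum_c\lambda_c\int\frac{(g*\nu_{c,1})^2}{g_c}\le C\varepsilon\mu^2\Theta_i.$$
Here (4.2) says that $\varphi(y_i)+\beta\ge\alpha+\kappa$. So $p$ times the right side is at most $p^{2\eta^2-\kappa+o(1)}\to0$.

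There are finitely many indices, so (5.11) follows.

*Step 7: conclusion.* When $U'$ lies in the cube, $G_1(\lambda')/\Lambda$ is a probability density. By (5.11) and $\Lambda\ge1$, its chi-squared divergence from $G_0(\lambda)/\Lambda$ is $o(1/p)$. Their $p$-fold products are therefore at total variation distance $o(1)$.

Average over $\lambda$, and use Step 5 to replace the law of $\lambda'$ by that of $\lambda$. Finally, average over the nodes and training labels, whose law does not depend on $I_0$. The two laws of the available data are at distance $o(1)$, as required. ∎

### 5.4. Proof of Theorem 4

With probability tending to one, every sample covariance in class 0 differs from its true value by less than $1/4$. Thresholding at $1/4$ then recovers the blocks.

Pair off the features within each block, leaving at most one unpaired. There are either at least $p/3$ unpaired features or at least $p/3$ pairs. In the first case, keep the unpaired features. In the second, keep the pair differences, adding independent normal noise to raise their variance from $2(1-\rho)$ to 1.

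We now have at least $p/3$ independent features with unit noise variance. Their shifts are independent, and equal $\mu$ with probability $\varepsilon\{1+o(1)\}$, $-\mu$ with probability at most $\varepsilon$, and zero otherwise.

We apply the thresholding argument of [5, 11]. Put $a=\sqrt r$ and select the features whose standardised class-1 mean exceeds $yL$, where $y\ge a$. Given typical labels, the expected number selected with shift $\mu$ is $N_1=p^{1-\beta-(y-a)^2+o(1)}$. The expected number selected with shift $-\mu$ is $o(N_1)$. If $N_1\to\infty$, the sum of the selected test coordinates is
$$I_0\mu N_1\{1+o_p(1)\}+O_p\{(N_1+p^{1-y^2})^{1/2}\}.$$
Comparing this sum with $\mu N_1/2$ gives a consistent rule, provided that
$$\beta+(y-a)^2<\alpha,\qquad 2\beta+2(y-a)^2-y^2<\alpha.$$

If $r<\alpha-\beta$, take $y=2a$ and use $r>r_{\rm ind}\ge\beta-\alpha/2$. Otherwise take $y$ slightly below $a+\sqrt{\alpha-\beta}$. This works if $a+\sqrt{\alpha-\beta}>\sqrt\alpha$. That inequality follows from $r\ge\alpha-\beta$ when $\beta<3\alpha/4$, and from $r>r_{\rm ind}$ when $\beta\ge3\alpha/4$. ∎
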